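# Transfer with Q-Learned Successor Features Needs Two Learning Rates

Claude

*Autonomous unpublished manuscript*

## Abstract

Successor features (SFs) and generalised policy improvement (GPI) let an agent reuse old policies on new tasks, with a guarantee that is conditional on the accuracy of the SFs. When the rewards of the base tasks serve as features, the SFs form a matrix of value functions. Its diagonal is learned by Q-learning, and its other entries evaluate the resulting greedy policies. We ask whether the guarantee holds for the matrix that is actually learned. With a shared learning rate it does not, even with lookup tables. In a four-state environment, after arbitrarily long training, the GPI policy is far worse than every base policy with probability close to one half. Averaging the iterates can raise the probability of failure to one. On the other hand, under fixed sampling and a noise condition that the agent can enforce, the guarantee is restored whenever the diagonal and off-diagonal learning rates decay with different exponents, in either order. Suitable exponents give an extra loss of $\tilde O(n^{-1/5})$ after $n$ transitions, independently of the action gaps.

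## 1 Introduction

Transfer in reinforcement learning (RL) relies on an agent knowing things that its current task does not require. In the SF&GPI framework of Barreto et al. (2017), this knowledge consists of predictions of how each stored policy would fare under other rewards.

Barreto et al. (2018) proposed a convenient way of acquiring these predictions. The agent solves $D$ base tasks with Q-learning and, at the same time, evaluates each of the $D$ greedy policies on all the other tasks. They also bounded the loss of the transferred policy by a distance between tasks plus an approximation error. One would expect this error to vanish given lookup tables, persistent exploration and decaying learning rates. In this paper we ask whether it does, and whether it matters for transfer.

Our answer has two parts. First, if all entries of the matrix are learned at comparable rates, the error need not vanish, and the loss can exceed the ideal bound by a factor proportional to the horizon. This order is tight. The failure occurs under every persistently exploring behaviour, and iterate averaging can make it permanent.

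Second, separating the two rates removes the problem. The off-diagonal entries may be learned faster than the diagonal or, more surprisingly, slower. For both cases we prove a finite-sample bound that does not depend on the gaps between action values.

## 2 Background

### 2.1 Reinforcement learning

We consider finite Markov decision processes that share their dynamics and a discount factor $\gamma\in(0,1)$. We write $H=1/(1-\gamma)$, and $\|\cdot\|$ is the maximum norm.

There are $D$ *base tasks*. Executing a state-action pair $x=(s,a)$ produces bounded rewards $R_1,\dots,R_D$ and a next state $S'$, with a joint law that depends only on $x$. The expected rewards $r_j(x)$ lie in $[-1,1]$. For a stationary, possibly randomised, policy $\pi$, we write $Q^\pi_j$ and $T_j^\pi$ for its action-value function and Bellman operator on task $j$. The optimal value functions are $Q^*_j$ and $V^*_j$.

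### 2.2 SF&GPI with rewards as features

The agent keeps a table $q^i_j$ for each pair of base tasks. It estimates the value on task $j$ of the policy for task $i$, so the row $(q^i_1,\dots,q^i_D)$ estimates that policy's SFs. Given weights $\mathbf w$, let $r_{\mathbf w}=\sum_j w_jr_j$. The GPI policy is

$$\pi(s)\in\arg\max_a\max_i\sum_j w_j\,q^i_j(s,a).$$

Suppose that each sum above is within $\epsilon$ of the value, under $r_{\mathbf w}$, of an optimal policy of task $i$. Then, for any reward function $r$, Proposition 1 of Barreto et al. (2018) gives

$$\|Q^*_r-Q^\pi_r\|\le 2H\Big(\|r-r_{\mathbf w}\|+\min_i\|r_{\mathbf w}-r_i\|+\epsilon\Big).\tag{1}$$

We call the left-hand side the *loss*, and the right-hand side with $\epsilon=0$ the *ideal bound*.

We study the tabular form of their Algorithm 2. All tables start at zero. Let $\pi^i_n$ be greedy for $q^i_{i,n}$, with ties broken in a fixed order. At step $n$ the agent draws a task $j$ and a pair $x$, observes $R_j$ and $S'$, and sets, for every $i$,

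$$q^i_{j,n+1}(x)=q^i_{j,n}(x)+\eta\,\big[R_j+\gamma\, q^i_{j,n}(S',\pi^i_n(S'))-q^i_{j,n}(x)\big].\tag{2}$$

(Their pseudo-code computes the greedy action at $s$ rather than $S'$, which we read as a misprint.) The learning rate $\eta$ is

$$\alpha_n=\alpha_1n^{-\omega}\ \text{ if } i=j,\qquad \beta_n=\beta_1n^{-\nu}\ \text{ if } i\ne j,$$

where $\alpha_1,\beta_1\in(0,1]$ and $\omega,\nu\in(0,1)$. The original algorithm uses one rate for all entries.

Let $\mu_n(j,x)$ be the probability of drawing $(j,x)$ given the history $\mathcal F_n$. We always assume $\mu_n\ge\mu_{\min}>0$, and "any behaviour" means any such rule. This includes the original algorithm's GPI behaviour with random exploration, provided that tasks and states are drawn from a fixed distribution with full support. Sampling is *fixed* if $\mu_n$ is one deterministic distribution $\mu$, and *uniform* if that distribution is uniform.

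## 3 Guarantees for learned successor features

GPI does not need the tables to converge. It needs each row to describe some good policy, which may change from step to step. We therefore measure the error by

$$e_n=\max_i\ \min_\rho\ \max\Big\{\|Q^*_i-Q^\rho_i\|,\ \max_j\|q^i_{j,n}-Q^\rho_j\|\Big\},$$

where $\rho$ ranges over stationary randomised policies. The argument behind (1) shows that, simultaneously for all $r$ and $\mathbf w$, the GPI policy at step $n$ satisfies

$$\|Q^*_r-Q^\pi_r\|\le 2H\Big(\|r-r_{\mathbf w}\|+\min_i\|r_{\mathbf w}-r_i\|+(1+\|\mathbf w\|_1)\,e_n\Big).\tag{3}$$

If every base task has a unique optimal policy, the greedy policies eventually stop changing and $e_n\to0$. The time this takes depends on the smallest action gap. However, each base task is indifferent to most of the features. Two routes to a ball can be equally good, or nearly so, although only one of them passes over a hat.

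Without any assumption on gaps we have the following weaker guarantee. Let $\mathbf w_i$ denote the $i$th unit vector.

**Proposition 1.** *For any behaviour and any $\omega,\nu$, the loss of the GPI policy on $r_{\mathbf w}$ is almost surely at most*

$$2H^2\min_i\|\mathbf w-\mathbf w_i\|_1+o(1).$$

All proofs are in the supplementary material. Proposition 1 has $H^2$ where the ideal bound has $H$. We show next that this extra factor cannot be removed.

## 4 Transfer with a shared learning rate

### 4.1 Environment

We use two base tasks. A *sink* $[v]$ is an absorbing state with one action and rewards $(0,v)$. Environment $\mathcal E_1$ has the states $s_0,s_1,[0],[1]$ and the first five actions below. Environment $\mathcal E_2$ also has the sixth action and its sink.

| State | Action | Expected rewards $(r_1,r_2)$ | Next state |
|---|---|---|---|
| $s_0$ | go | $(0,0)$ | $s_1$ |
| $s_0$ | wait | $(-c,0)$ | $s_0$ |
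| $s_1$ | left | $(0,0)$ | $[1]$ |
| $s_1$ | right | $(0,0)$ | $[0]$ |
| $s_1$ | grab | $(-1,1)$ | $[1]$ |
| $s_0$ | side | $(0,0)$ | $[\gamma/2]$ |

An independent fair $\pm1$ coin is added to each reward, except for *right* and in the sinks. The test task is $r_1+\delta r_2$, with $0<\delta\le(1-\gamma)/2$. The cost of waiting is $c=c_0\delta H$, for a constant $c_0\in(0,1)$.

We say that the GPI policy *stalls* if it selects *wait*. It then pays $c$ forever, so its loss is at least

$$\gamma cH=\gamma c_0\,\delta H^2,$$

whereas the ideal bound is at most $2\delta H$.

For example, take $\delta=(1-\gamma)/2$. From $s_0$, every optimal policy of a base task earns at least $-1$ on the test task. A stalling policy earns $-c_0H/2$.

### 4.2 Results and discussion

**Proposition 2.** *Let $\omega=\nu$ and $\lambda=\beta_1/\alpha_1$. For each claim below there are $c_0\in(0,1)$ and $\gamma_0<1$ such that it holds for all $\gamma\in[\gamma_0,1)$ and all $\delta\in(0,(1-\gamma)/2]$.*

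*(a) In $\mathcal E_1$, under any behaviour, the probability that the GPI policy at step $n$ stalls has a positive limit inferior. Almost surely it stalls for infinitely many $n$.*

*(b) Fix $p_0<1/2$. In $\mathcal E_1$, under uniform sampling, the GPI policy stalls with probability at least $p_0$ at every sufficiently large $n$.*

*(c) In $\mathcal E_2$, under uniform sampling, the averaged tables $\frac1n\sum_{k\le n}q^i_{j,k}$ converge almost surely. The GPI policy computed from them almost surely stalls for all sufficiently large $n$.*

*The constants depend only on $\mu_{\min}$ in (a), on $\lambda$ and $p_0$ in (b), and on $\lambda$ in (c).*

The cause of (a) and (b) is a delay. Task 1 is indifferent between *left* and *right*, and noise makes its greedy policy favour each of them for stretches of order $1/\alpha_n$ steps. The SF of *go* is a moving average of these choices, with a memory of order $1/\beta_n$. The SF of *wait* is a moving average of the SF of *go*.

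When the two time scales agree, both averages keep making large swings, and the second lags behind the first. During a downswing the tables say that going one step later is much better than going now. GPI follows this advice at every step, and so it never goes.

Part (c) shows that the problem is not only one of variance. A run of lucky rewards for *left* raises the SF of *go*, and it also makes *go* look better than *side* on task 1. Thus *wait* tends to bootstrap from *go* precisely when the SF of *go* is high. This resembles the maximisation bias of Q-learning (van Hasselt, 2010). That bias vanishes with the learning rate, but the bias it induces in the SFs does not.

Exact ties are not essential. In $\mathcal E_1$, give the task-1 coin of *left* a small mean $h>0$. Both base tasks then have unique optimal policies. By Pinsker's inequality, the law of the first $n$ steps changes by $O(h\sqrt n)$ in total variation. Hence, for every large $n$, there is an environment without ties in which GPI stalls at step $n$ with essentially the probability in (b). With a shared rate, no amount of training suffices uniformly over such environments.

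## 5 Transfer with separate learning rates

Using rewards as features separates the entries that choose the policies from those that only evaluate them. This lets us give them different learning rates. We need one assumption.

**Noise condition.** Let $\sigma_i^2(s,a)=\operatorname{Var}(R_i+\gamma V^*_i(S')\mid s,a)$. There is $\sigma>0$ such that $\sigma_i^2(s,a)+\sigma_i^2(s,b)\ge\sigma^2$ for all $i$, $s$ and $a\ne b$.

Both environments above satisfy this condition with $\sigma=1$. In any environment the agent can enforce it by adding independent coins to the observed rewards, which changes no value function.

Below, $\tilde O$ hides powers of $\log n$ and constants. The constants depend only on the numbers of states, actions and tasks, the reward bound, $\gamma$, $\mu_{\min}$, $\sigma$ and the learning-rate parameters. They do not depend on action gaps.

**Proposition 3.** *Assume the noise condition, and let $m_n=\min(\alpha_n,\beta_n)$ and $M_n=\max(\alpha_n,\beta_n)$.*

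*(a) Under fixed sampling,*

$$\mathrm E\,e_n=\tilde O\left(\sqrt{\frac{m_n}{M_n}}+\sqrt{M_n}+\frac1{n\,m_n}\right).$$

*In particular, $\mathrm E\,e_n=\tilde O(n^{-1/5})$ if $\{\omega,\nu\}=\{2/5,\,4/5\}$.*

*(b) Under any behaviour, if $\omega>\nu$, then*

$$\frac1n\sum_{k=n+1}^{2n}\mathrm E\,e_k=\tilde O\left(\sqrt{\alpha_n/\beta_n}+\sqrt{\beta_n}\right).$$

Together with (3) and Proposition 2, this answers our question. **Under fixed sampling, the excess of the loss over the ideal bound vanishes in probability, in every environment satisfying the noise condition, if and only if $\omega\ne\nu$.**

The two orders work for different reasons. If $\beta_n\gg\alpha_n$, each row usually has time to catch up with the current greedy policy. If $\beta_n\ll\alpha_n$, it averages over many changes of that policy. It then describes the randomised policy that takes each action with the probability that this action is greedy.

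We do not claim that the exponent $1/5$ is optimal. One can also avoid the problem by freezing the policies before evaluating them. Proposition 3 shows that a separate phase is unnecessary, since the concurrent algorithm works once one exponent is changed.

## 6 Related work

The closest convergence result is due to Reinke and Alameda-Pineda (2023). They prove that their variant of SF learning converges up to an additive term of zero value on the training task. Our results concern exactly such terms, which matter once the reward changes. S. Zhang et al. (2024) and Shrirao et al. (2026) study SF learning with function approximation. We know of no earlier counterexample to the ideal bound for update (2), nor of a gap-free transfer guarantee for it.

Ties are known to disturb quantities learned alongside an optimal value. Bellemare et al. (2017) show that return distributions need not converge under the optimality operator. Vamplew et al. (2024) show, by examples and experiments, that tie-breaking and changes of greedy action interfere with vector values under nonlinear utilities. Here all utilities are linear, the base tasks are solved correctly, and the damage appears only at transfer. For constant learning rates, Y. Zhang et al. (2024) and Zhang and Xie (2026) characterise the fluctuations of Q-learning with ties, including a bias of order $\sqrt\alpha$. Proposition 2 shows how fluctuations of that order can cause a transfer loss that never vanishes.

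Evaluating a policy faster than it changes is the standard two-time-scale idea (Borkar, 1997). Bhatnagar et al. (2023) study the reversed order for actor-critic methods. The usual theory assumes continuous dependence on the slow variable, whereas greedy policies are discontinuous precisely at the ties that matter here.

## 7 Conclusion

We asked whether the transfer guarantee of SF&GPI holds for SFs learned concurrently with their policies. With a shared learning rate, the worst-case loss is quadratic rather than linear in the horizon, and averaging does not repair it. With separate rates, the linear bound is recovered at a polynomial speed that is independent of the action gaps. Our results are for lookup tables. They do not show that the failure occurs in the deep agents of Barreto et al. (2018), but they suggest a cheap precaution to test there.

---

# Supplementary Material

## A Proof of theoretical results

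Throughout, $n$ is large, $C$ denotes a constant that may change from line to line, and $\circ$ is the entrywise product. We set

$$\kappa=(1-\gamma)\mu_{\min},\qquad \ell_n=\lceil\log^2n/\alpha_n\rceil,\qquad [u]_p=(\mathrm E\|u\|^p)^{1/p}.$$

For $p=3\log n$, Markov's inequality gives $\|u\|\le 3[u]_p$ except with probability at most $n^{-3}$. We use this to pass from moments to high-probability bounds.

### A.1 Basic estimates

We first recall the GPI theorem, with its short proof, because we need it for randomised policies.

**Theorem 1** (Barreto et al., 2017). *On a fixed task, suppose $\|\tilde Q^i-Q^{\rho_i}\|\le\epsilon$ for all $i$, and let $\pi$ be greedy for $\tilde Q=\max_i\tilde Q^i$. Then $Q^\pi\ge\max_iQ^{\rho_i}-2H\epsilon$.*

*Proof.* For each $i$ we have $T^\pi\tilde Q\ge T^{\rho_i}\tilde Q^i\ge Q^{\rho_i}-\gamma\epsilon$. Hence $T^\pi\tilde Q\ge\tilde Q-(1+\gamma)\epsilon$. Iterating gives $Q^\pi\ge\tilde Q-(1+\gamma)H\epsilon$, and $1+(1+\gamma)H=2H$. ∎

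To obtain (3), apply Theorem 1 on $r_{\mathbf w}$ to the minimisers $\rho_i$ in the definition of $e_n$, with $\epsilon=\|\mathbf w\|_1e_n$. Changing the reward by at most $d$ changes any policy's value, and the optimal value, by at most $Hd$. So $\rho_i$ loses at most $2H\|r_{\mathbf w}-r_i\|+e_n$ on $r_{\mathbf w}$, and passing to $r$ costs a further $2H\|r-r_{\mathbf w}\|$.

The next lemma uses the standard device of subtracting filtered noise (Tsitsiklis, 1994).

**Lemma 1.** *Let $\eta_k\in(0,1]$ be deterministic. Suppose that, for $k\ge k_0$,*

$$u_{k+1}=u_k+\eta_k\,\mu_k\circ(F_k-u_k)+\eta_k\zeta_k,$$

*where $\|F_k\|\le\gamma\|u_k\|$ and the entries of $\mu_k$ lie in $[\mu_{\min},1]$. Let $W_{k_0}=0$ and $W_{k+1}=(1-\eta_k)W_k+\eta_k\zeta_k$. Then, for $p\ge1$,*

$$[u_n]_p\le \exp\Big(-\kappa\sum_{k=k_0}^{n-1}\eta_k\Big)[u_{k_0}]_p+\Big(1+\frac1\kappa\Big)\max_{k_0\le k\le n}[W_k]_p.$$

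*Proof.* The difference $y_k=u_k-W_k$ satisfies

$$y_{k+1}=(1-\eta_k\mu_k)\circ y_k+\eta_k\mu_k\circ F_k+\eta_k(1-\mu_k)\circ W_k.$$

Since $\|F_k\|\le\gamma(\|y_k\|+\|W_k\|)$, we get $\|y_{k+1}\|\le(1-\kappa\eta_k)\|y_k\|+\eta_k\|W_k\|$. Take $L^p$ norms and iterate. ∎

Each $W_k$ is a weighted sum of the $\zeta_t$. The weights are deterministic, are at most $\max_t\eta_t$, and have total at most one. Real martingale differences satisfy $[\sum d_t]_p^2\le(p-1)\sum[d_t]_p^2$ for $p\ge2$ (Rio, 2009). Thus, if the $\zeta_t$ are martingale differences,

$$[W_k]_p\le C\sqrt{p\max_t\eta_t}\ \max_t[\zeta_t]_p.\tag{4}$$

For $j\ne i$, define the noiseless tables $\hat q^i_{j,1}=0$ and

$$\hat q^i_{j,k+1}=\hat q^i_{j,k}+\beta_k\,\mu_k(j,\cdot)\circ\big(T_j^{\pi^i_k}\hat q^i_{j,k}-\hat q^i_{j,k}\big).$$

They are bounded by $H$, and the learned tables are bounded by $H$ times the reward bound. Both $q^i_i-Q^*_i$ and $q^i_j-\hat q^i_j$ obey Lemma 1 with bounded martingale noise. Therefore, for $p\ge2$ and $n/4\le k\le3n$,

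$$[q^i_{i,k}-Q^*_i]_p\le C\sqrt{p\alpha_n},\qquad [q^i_{j,k}-\hat q^i_{j,k}]_p\le C\sqrt{p\beta_n}.\tag{5}$$

The first bound also holds conditionally on any history that ends at least $\ell_n/2$ steps before $k$, because the exponential term in Lemma 1 is then smaller than any power of $1/n$. By Borel–Cantelli, both differences in (5) tend to zero almost surely.

### A.2 Proof of Proposition 1

Fix $i$ and let $d=\|\mathbf w-\mathbf w_i\|_1$. For $i'\ne i$, the largest entry of $(\hat q^{i'}_{i,k}-Q^*_i)^+$ contracts by the factor $1-\kappa\beta_k$ at each step, since $T_i^\pi Q^*_i\le Q^*_i$ for every $\pi$.

So, almost surely and up to $o(1)$, all tables are bounded by $H$, each $q^{i'}_i$ is at most $Q^*_i$, and $q^i_i$ equals $Q^*_i$. It follows that

$$\Big\|\max_{i'}\sum_jw_jq^{i'}_{j,n}-Q^*_i\Big\|\le dH+o(1).$$

Every action of the GPI policy therefore has a gap of at most $2dH+o(1)$ on task $i$. This gives $\|Q^*_i-Q^\pi_i\|\le2\gamma dH^2+o(1)$. Passing to $r_{\mathbf w}$ adds at most $2dH$, and $1+\gamma H=H$. ∎

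### A.3 Proof of Proposition 2

**Reduction to two moving averages.** On task 1, *wait* has optimal value $-c$, *grab* has $-1$, and every other action has $0$. So, almost surely, neither *wait* nor *grab* is greedy for large $n$. The entries of $q^1_1$ at *right* and in the sinks remain exactly zero.

Let $I_k$ indicate that $\pi^1_k(s_1)$ is *left*. In $\mathcal E_2$ let $J_k$ indicate that $\pi^1_k(s_0)$ is *go*, and in $\mathcal E_1$ set $J_k=1$. Starting from zero, define

$$\begin{aligned}X_{k+1}&=X_k+\beta_k\,\mu_k(2,s_0,\text{go})\,(I_k-X_k),\\ Y_{k+1}&=Y_k+\beta_k\,\mu_k(2,s_0,\text{wait})\,\big(J_kX_k+\tfrac12(1-J_k)-Y_k\big).\end{aligned}$$

Both sequences stay in $[0,1]$.

The entries of $\hat q^1_2$ at *left*, *right* and *side* converge to $\gamma H$, $0$ and $\gamma^2H/2$. Comparing the recursions and using (5), we obtain, almost surely,

$$q^1_{2,n}(s_0,\text{go})=\gamma^2HX_n+o(1),\qquad q^1_{2,n}(s_0,\text{wait})=\gamma^3HY_n+o(1).$$

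Up to $o(1)$, the first row thus assigns to *go*, *wait* and *side* the test values

$$\delta H\gamma^2X_n,\qquad \delta H(\gamma^3Y_n-c_0),\qquad \delta H\gamma^2/2.$$

Task 2 has a unique optimal policy, which takes *go* and *grab*, so the second row converges. In the limit it assigns *go* the negative test value $-\gamma(1-\delta H)$, and it agrees with the first row on *side*.

Choose $\gamma_0$ so that $3(1-\gamma_0)\le c_0$. Then $\gamma^3Y_n\ge Y_n-c_0$. Almost surely, for large $n$, the GPI policy stalls whenever

$$Y_n-X_n\ge3c_0\ \text{ in }\mathcal E_1,\qquad Y_n-\max(X_n,\tfrac12)\ge3c_0\ \text{ in }\mathcal E_2.\tag{6}$$

The same holds for the averaged tables, with the averages of $X$ and $Y$.

**Part (a).** Place step $k\le n$ at time $-\sum_{k\le t<n}\beta_t$. Let $\theta=\mu_{\min}/16$, let $T$ be a large constant, and put $v_k=q^1_{1,k}(s_1,\text{left})/\sqrt{\alpha_n}$. Define the event

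$$A_n=\{v>0\text{ during }[-T+\theta,-1)\ \text{ and }\ v<0\text{ during }[-1+\theta,0]\}.$$

We first show that $A_n$ forces stalling for large $n$. If $T$ is large enough, then on $A_n$ both $X$ and $Y$ exceed $1-\theta$ at time $-1$. So $Y\ge1-2\theta-o(1)$ at time $-1+\theta$. From then on $X$ decreases, and

$$X_n\le e^{-\mu_{\min}(1-\theta)}+o(1)\le1-\mu_{\min}/2.$$

Now $Y_n$ is a convex combination of its value at time $-1+\theta$ and of values of $X$ that are at least $X_n$. The first weight is at least $e^{-1}-o(1)$. Hence

$$Y_n-X_n\ge e^{-1}(\mu_{\min}/2-2\theta)-o(1)\ge\mu_{\min}/8.$$

This is (6) with $c_0=\mu_{\min}/24$.

It remains to bound $\Pr(A_n\mid\mathcal F_{\lfloor n/2\rfloor})$ from below. By (5) with $p=2$, for a large constant $B$ we have $|v|\le B$ at time $-T$ with conditional probability at least $1/2$. Condition on such a history.

Let $z_k=8B$ before time $-1$ and $z_k=-8B$ afterwards, and choose $K$ with $e^{-K\theta}<1/4$. Define a new measure $\Pr'$ as follows. Until $|v|$ first exceeds $16B$, give the task-1 coin of *left* the mean

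$$\sqrt{\alpha_n}\left(v_k+\frac{\lambda K\,(z_k-v_k)}{\mu_k(1,s_1,\text{left})}\right).$$

Under $\Pr'$, the drift of $v_k$ is then exactly $\beta_kK(z_k-v_k)$. The means are $O(\sqrt{\alpha_n})$ and the window has $O(1/\alpha_n)$ steps. So the likelihood ratio $\Lambda$ satisfies

$$\mathrm E\Lambda^2\le(1+C\alpha_n)^{C/\alpha_n}\le C'.$$

Let $N_k$ be the martingale part of $v_k$ under $\Pr'$, started at time $-T$. Its increments are at most $4\alpha_k/\sqrt{\alpha_n}$ in absolute value, so its variance is bounded independently of $B$ and $K$. By Doob's inequality, for large $B$ we have $\max_k|N_k|\le B$ with $\Pr'$-probability at least $1/2$.

On this event, the recursion

$$(v-N)_{k+1}=(1-\beta_kK)(v-N)_k+\beta_kK(z_k-N_k)$$

gives $|v-N|\le9B$, so the threshold $16B$ is never reached. It also gives $|v_k-z_k|\le17B/4+2B<8B$ once $z$ has been constant for a time $\theta$. Thus $\Pr'(A_n)\ge1/2$, and Cauchy–Schwarz yields $\Pr(A_n)\ge1/(4C')$ for the conditioned history.

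Hence $\Pr(A_n\mid\mathcal F_{\lfloor n/2\rfloor})\ge1/(8C')$, which proves the first claim. The conditional Borel–Cantelli lemma along powers of two proves the second.

**The limit under uniform sampling.** Let $G$ and $G'$ be independent stationary Ornstein–Uhlenbeck processes, with covariances $\frac12e^{-|t|}$ and $e^{-|t|}$. Define

$$\begin{aligned}I(t)&=\mathbf 1\{G(t)>0\},& J(t)&=\mathbf 1\Big\{G'(t)+\gamma\int_0^\infty e^{-u}G(t-u)^+du>0\Big\},\\ X(t)&=\int_0^\infty\lambda e^{-\lambda u}I(t-u)\,du,& Y(t)&=\int_0^\infty\lambda e^{-\lambda u}\big(JX+\tfrac12(1-J)\big)(t-u)\,du.\end{aligned}$$

In $\mathcal E_1$, replace $J$ by $1$.

**Lemma 2.** *Under uniform sampling, $(X_n,Y_n)$ converges in law to $(X(0),Y(0))$. The convergence also holds conditionally on any sequence of histories up to steps $n-\ell_n$.*

*Proof.* Let $\mu$ be the common sampling probability, and now place step $k$ at time $-\mu\sum_{k\le t<n}\alpha_t$. Let $(v^1,v^2,v^3)$ be the entries of $q^1_1$ at *left*, *go* and *side*, divided by $\sqrt{\alpha_n}$. In $\mathcal E_1$ only $v^1$ is needed.

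Fix $T$. By (5), $v$ is bounded in $L^2$ at time $-T$ by a constant independent of $T$. Also, with probability tending to one, $\|q^1_1-Q^*_1\|=o(1)$ throughout $[-T,0]$. On that event $v$ follows an Euler scheme with drift

$$\big(-v^1,\ \ \gamma(v^1)^+-v^2,\ \ -v^3\big).$$

Its driving martingale has jumps $O(\sqrt{\alpha_n})$. Its predictable covariance per unit time tends to the identity, because each coin has variance one and at most one of these entries is updated per step. Such a martingale converges in law to standard Brownian motion (Ethier and Kurtz, 1986, Theorem 7.1.4).

The drift is Lipschitz, so by Gronwall's inequality the scheme started from zero at time $-T$ converges to the corresponding diffusion. The drift is also triangular with diagonal part $-v$. Hence the scheme and the diffusion both forget their initial values at rate $O((1+t)e^{-t})$. Letting $T\to\infty$ shows that $v$ converges on compact intervals to the stationary solution. For that solution,

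$$v^1=G,\qquad (v^2-v^3)(t)=G'(t)+\gamma\int_0^\infty e^{-u}G(t-u)^+du.$$

These two processes have continuous marginal laws, so almost surely they vanish only on a null set of times. By the continuous mapping theorem, the paths $(I_k,J_k)$ converge in law to $(I,J)$ in $L^1$ on compact intervals. Finally, $X_n$ and $Y_n$ are discretised exponential filters of these paths, and times before $-T$ affect them by $O((1+\lambda T)e^{-\lambda T})$. ∎

**Part (b).** In $\mathcal E_1$,

$$Y(0)-X(0)=\int_0^\infty\lambda e^{-\lambda u}(\lambda u-1)\,I(-u)\,du.$$

This law depends only on $\lambda$. The kernel integrates to zero and $G$ has the same law as $-G$, so the law is symmetric. We claim that it has no atom.

The reversed process $u\mapsto G(-u)$ is again an Ornstein–Uhlenbeck process. Let $Z$ be the increment of its driving Brownian motion over $[1/\lambda,1/\lambda+1]$. Gaussian projection gives

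$$G(-u)=G^\circ(u)+Zh(u),$$

where $G^\circ$ is independent of $Z$, and $h$ is continuous, zero on $[0,1/\lambda]$ and positive afterwards.

The kernel is positive on $(1/\lambda,\infty)$. Given $G^\circ$, the integral is therefore a nondecreasing function of $Z$. For almost every value of $Z$ the path changes sign in $(1/\lambda,\infty)$, and then every larger value of $Z$ gives a strictly larger integral. So each level set is null, which proves the claim.

Thus $\Pr(Y(0)>X(0))=1/2$. Choose $c_0$ with $\Pr(Y(0)-X(0)>3c_0)>p_0$, and apply Lemma 2 and (6).

**Part (c).** By Lemma 2, $\mathrm E[Y_k\mid\mathcal F_{k-\ell_k}]\to\mathrm EY(0)$ uniformly over histories. The differences $Y_k-\mathrm E[Y_k\mid\mathcal F_{k-\ell_k}]$ are bounded and centred, and each is uncorrelated with those of index at most $k-\ell_k$. Their average up to $n$ therefore has variance $O(\ell_n/n)$, which decays polynomially.

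By Borel–Cantelli, this average tends to zero along $n=t^m$, $t=1,2,\dots$, for a large integer $m$. Boundedness extends this to all $n$. The same argument applies to $X_k$. So, almost surely, the averages of $X_k$ and $Y_k$ converge to

$$\mathrm EX(0)=\tfrac12\qquad\text{and}\qquad \mathrm EY(0)=\tfrac12+\mathrm E\big[J(0)(X(0)-\tfrac12)\big]=\tfrac12+K_\gamma.$$

Here, with $\Phi$ the standard normal distribution function,

$$K_\gamma=\operatorname{Cov}\left(\Phi\Big(\gamma\int_0^\infty e^{-u}G(-u)^+du\Big),\ X(0)\right).$$

We show that $K_1>0$. Write $G(-u)=e^{-u}G(0)+\bar G(u)$, where $\bar G$ is independent of $G(0)$ and has nonnegative covariances. Both variables in $K_1$ are bounded nondecreasing functionals of $\bar G$.

Nondecreasing functions of a Gaussian vector with nonnegative covariances are nonnegatively correlated (Pitt, 1982). Applying this to Riemann sums and passing to the limit shows that the conditional covariance given $G(0)$ is nonnegative. Both conditional means are strictly increasing in $G(0)$, so their covariance is positive. Hence $K_1>0$.

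Take $c_0=K_1/4$. By bounded convergence, $K_\gamma>3c_0$ for $\gamma$ close to one, and (6) completes the proof. ∎

### A.4 Proof of Proposition 3

It suffices to treat one row $i$. Write $q_k=q^i_{i,k}$, $\pi_k=\pi^i_k$, $\Delta_k=q_k-Q^*_i$ and $\ell=\ell_n$. Unless stated otherwise, $p=3\log n$. Define

$$g(q)=\min_{s,\ a\ne b}|q(s,a)-q(s,b)|.$$

Any table at distance less than $g(q)/2$ from $q$ has the same greedy policy as $q$.

For $k,m\in[n/2,n]$, let $q^{k,m}$ be the output of an auxiliary run of Q-learning on task $i$. This run starts at $Q^*_i$ and processes the samples of steps $m-\ell,\dots,m-1$ with the rates $\alpha_{k-\ell},\dots,\alpha_{k-1}$. Under fixed sampling, the law of $q^{k,m}$ does not depend on $m$.

**Lemma 3.** *Under fixed sampling,*

$$[q_m-q^{k,m}]_p=\tilde O\big(\alpha_n+\sqrt{\alpha_n}\,|m-k|/n\big).$$

*Proof.* By Lemma 1 and (4), both runs stay within $\tilde O(\sqrt{\alpha_n})$ of $Q^*_i$ in $[\cdot]_p$. Let $u_t$ be their difference and $\eta_t,\eta'_t$ their rates. Let $d_t,d'_t$ be their temporal-difference vectors, which are zero outside the updated entry. Then

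$$u_{t+1}=u_t+\eta_t(d_t-d'_t)+\eta_t(1-\eta'_t/\eta_t)\,d'_t.$$

The conditional mean of $d_t-d'_t$ has the contracting form required in Lemma 1. Its centred part has norm at most $4\|u_t\|$, so by (4) it contributes $\tilde O(\alpha_n)$ to $W$.

In the last term, $|1-\eta'_t/\eta_t|\le C|m-k|/n$. The vector $d'_t$ is the sum of a conditional mean of size $\tilde O(\sqrt{\alpha_n})$ and a bounded martingale difference. So this term contributes $\tilde O(\sqrt{\alpha_n}\,|m-k|/n)$ to $W$. The initial difference is multiplied by at most $e^{-\kappa\log^2n}$. ∎

The next lemma says that near-ties in the learned table are rare, whatever the true gaps are. Its first part is a discrete version of the classical occupation-time argument based on Tanaka's formula.

**Lemma 4.** *Assume the noise condition and let $h>0$. Under any behaviour, for every interval $\mathcal I\subseteq[n/2,2n]$ of at least $1/\alpha_n$ steps,*

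$$\frac1{|\mathcal I|}\sum_{k\in\mathcal I}\Pr\big(g(q_k)\le h\sqrt{\alpha_n}\big)=\tilde O\big(h+\sqrt{\alpha_n}\big).\tag{7}$$

*Under fixed sampling,*

$$\Pr\big(g(q_n)\le h\sqrt{\alpha_n}\big)=\tilde O\Big(h+\sqrt{\alpha_n}+\frac1{n\alpha_n}\Big).\tag{8}$$

*Proof.* Fix $s$ and $a\ne b$. Put $U_k=(q_k(s,a)-q_k(s,b))/\sqrt{\alpha_n}$ and $\xi_k=U_{k+1}-U_k$. Each temporal difference is within $2\|\Delta_k\|$ of its value at $Q^*_i$. Hence, for constants $C_1$ and $c_1>0$,

$$|\xi_k|\le C_1\sqrt{\alpha_n},\qquad |\mathrm E[\xi_k|\mathcal F_k]|\le C\sqrt{\alpha_n}\,\|\Delta_k\|,\qquad \mathrm E[\xi_k^2|\mathcal F_k]\ge\alpha_n\big(c_1-C\|\Delta_k\|^2\big).$$

The last inequality uses the noise condition.

By enlarging $h$ we may assume $h\ge C_1\sqrt{\alpha_n}$. Let $f$ be the convex function with $f(0)=f'(0)=0$ and $f''=\mathbf 1_{[-2h,2h]}$. Then $|f'|\le2h$ and

$$f(U_{k+1})-f(U_k)\ge f'(U_k)\,\xi_k+\tfrac12\,\xi_k^2\,\mathbf 1\{|U_k|\le h\}.$$

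Sum over $\mathcal I$ and take expectations. The left-hand side telescopes. It is $\tilde O(h)$ by (5), because the true gap cancels in the difference between the endpoint values of $U$. The first terms on the right total $\tilde O(h\alpha_n|\mathcal I|)$ in absolute value. Thus

$$c_1\alpha_n\sum_{k\in\mathcal I}\Pr(|U_k|\le h)=\tilde O\big(h+h\alpha_n|\mathcal I|+\alpha_n^2|\mathcal I|\big).$$

Divide by $\alpha_n|\mathcal I|\ge1$ and sum over $s,a,b$ to obtain (7).

For (8), let $\mathcal I$ consist of the last $\lceil1/\alpha_n\rceil$ steps up to $n$. For $k\in\mathcal I$, use Lemma 3 to compare $q_n$ with $q^{k,n}$, and $q_k$ with $q^{k,k}$. Since $q^{k,n}$ and $q^{k,k}$ have the same law,

$$\Pr\big(g(q_n)\le h\sqrt{\alpha_n}\big)\le\Pr\big(g(q_k)\le h'\sqrt{\alpha_n}\big)+2n^{-3},$$

where $h'=h+\tilde O(\sqrt{\alpha_n}+1/(n\alpha_n))$. Average over $k$ and apply (7). ∎

We now bound the error of row $i$. Let $L=\lceil\log^2n/\beta_n\rceil$, which is $o(n)$.

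**Case $\beta_n\ge\alpha_n$.** We compare the row with the policy $\pi_n$. For $n-L\le k\le n$, split $q_n-q_k$ into its martingale and drift parts. The moment inequality and (5) give

$$[q_n-q_k]_p=\tilde O\big(\alpha_n\sqrt L+\alpha_n^{3/2}L\big)=\tilde O\big(\sqrt{\alpha_n}\sqrt{\alpha_n/\beta_n}\big).$$

So there is $h=\tilde O(\sqrt{\alpha_n/\beta_n})$ with the following property. Outside an event of probability $O(n^{-2})$, the inequality $g(q_n)>h\sqrt{\alpha_n}$ implies $\pi_k=\pi_n$ throughout the last $L$ steps. When that happens, contraction gives

$$\|\hat q^i_{j,n}-Q^{\pi_n}_j\|\le2He^{-\kappa\log^2n}\qquad\text{for all }j\ne i.$$

Moreover, $\|Q^*_i-Q_i^{\pi_n}\|\le2H\|\Delta_n\|$ always holds. Using (5), the expected error of the row is at most

$$\tilde O(\sqrt{\beta_n})+C\Pr\big(g(q_n)\le h\sqrt{\alpha_n}\big).$$

This bound holds under any behaviour. With (8) it proves part (a) in this case. Applying it at each step in $(n,2n]$ and using (7) proves part (b).

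**Case $\beta_n<\alpha_n$, with fixed sampling.** We compare the row with the randomised policy

$$\rho(a|s)=\Pr(\pi_n(s)=a).$$

In every state, its expected action gap on task $i$ is at most $2\,\mathrm E\|\Delta_n\|$. So $\|Q^*_i-Q^\rho_i\|$ and $\mathrm E\|q_n-Q^\rho_i\|$ are $O(\sqrt{\alpha_n})$.

For $j\ne i$, the difference $\hat q^i_{j,k}-Q^\rho_j$ obeys Lemma 1 with rates $\beta_k$ and perturbation $\zeta_k=\phi(\pi_k)$, where

$$\phi(\pi)=\mu(j,\cdot)\circ\big(T^\pi_jQ^\rho_j-Q^\rho_j\big).$$

The function $\phi$ is bounded, is affine in the action probabilities, and vanishes at $\rho$. Hence $\mathrm E\phi(\pi_n)=0$.

For $n-L\le k\le n$, let $\bar\pi_k$ be greedy for $q^{k,k}$, and put $\tau=\sqrt{\alpha_n}+1/(n\beta_n)$. We use three facts.

1. By Lemma 3 and (8) at step $k$, we have $\Pr(\pi_k\ne\bar\pi_k)=\tilde O(\tau)$.
2. The policy $\bar\pi_k$ has the law of the greedy policy of $q^{k,n}$. By Lemma 3 and (8), the latter differs from $\pi_n$ with probability $\tilde O(\tau)$. Hence $\|\mathrm E\phi(\bar\pi_k)\|=\tilde O(\tau)$.
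3. If $|k-k'|\ge\ell$, then $\bar\pi_k$ and $\bar\pi_{k'}$ use disjoint samples and are independent.

Start $W$ at $k_0=n-L$. Its weights are at most $C\beta_n$ and have total at most one. By the first two facts, replacing each $\phi(\pi_k)$ by $\phi(\bar\pi_k)-\mathrm E\phi(\bar\pi_k)$ changes $W$ by $\tilde O(\tau)$ in $[\cdot]_1$. By the third, each entry of the resulting sum has variance at most $C\ell\beta_n=\tilde O(\beta_n/\alpha_n)$. Lemma 1 with $p=1$, followed by (5), gives

$$\mathrm E\|q^i_{j,n}-Q^\rho_j\|=\tilde O\left(\sqrt{\frac{\beta_n}{\alpha_n}}+\sqrt{\alpha_n}+\frac1{n\beta_n}\right).$$

Summing over the finitely many $i$ and $j$ completes the proof. ∎
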